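\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\AK}{\bar{A}}
\newcommand{\AL}{\underline{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{lm}[theorem]{Lemma}
\newtheorem{df}[theorem]{Definition}

\begin{document}
\title{Replaying a System That Never Repeats:\\ Minimax Replay Horizons for Quasi-Periodic Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replay attacks are a threat to cyber-physical systems because they need a recording and no model.
For a linear time-varying (LTV) system, however, the recording was produced by different dynamics, and the generalized replay attack studied in Dynamic Watermarking is built from the current system matrices.
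This paper asks how long a recording alone can stand in for the system.
We consider Gaussian LTV systems, with stable loop, observer, and controller, whose coefficients are $s$-H\"older functions of $d$ phases rotating at Diophantine frequencies.
The attacker knows this class and has recorded $M$ measurements, while the detector knows the system.
We determine the worst-case duration of an undetectable replay up to logarithmic factors.
If there is no watermark and the detector has logged at most the last tenth of the recorded interval, the duration is $M^\gamma$ with $\gamma=\min\{4s/(4s+d),\,2s/(s+d)\}$.
This is polynomially longer than the accuracy of any fitted model can guarantee.
The exponent rises to $\min\{1,2s/d\}$ if the attacker knows the frequencies, and falls to $2s/(2s+d)$ if the detector has logged the whole interval.
A watermark of variance $\sigma^2$ changes the duration to $\min\{M^\gamma,\sigma^{-2}\}$.
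\end{abstract}

\section{Introduction}
A controller that receives its measurements over a network can be deceived by an attacker who records them and later plays them back.
The attack works on linear time-invariant (LTI) systems because old and new measurements have the same distribution \cite{mo}.
Vehicles and rotating machines are better described by linear time-varying (LTV) models, and Porter et al.\ \cite{porter} extended both Dynamic Watermarking and the generalized replay attack to that setting.
Their attacker generates false measurements from the current system matrices.
This is a safe assumption when proving detection, but it gives up the feature that makes replay attractive, which is that no model is needed.
This paper asks whether an attacker who holds only a recording can imitate an LTV system, and for how long.
We answer the question for quasi-periodic systems, the simplest class whose coefficients never repeat.

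\subsection{Attack Models}
A \emph{verbatim replay} reports a delayed copy of the measurements and uses no system knowledge \cite{mo,teixeira}.
A \emph{generalized replay attack} reports the output of a simulated closed loop \cite{hespanhol,porter}.
In the vehicle experiments of \cite{porter2} the two are reconciled by recording another run of the same trajectory, so that the coefficients repeat.

A \emph{learning-based attack} fits a model to the recording and then simulates it \cite{khojasteh}.
The closest result to ours is that of Rangi et al.\ \cite{rangi}.
For fully observed LTI plants, they give matching bounds, within the class of learning-based attacks, on the recording needed for a given deception time, and the relation is linear.
We allow every randomized function of the recording, and we treat partially observed LTV systems.
In this setting the relation is in general no longer linear, and accurate learning is not the best strategy.

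\subsection{Attack Detection Algorithms}
\subsubsection{Passive Methods}
Passive detectors test the measurement residuals against their nominal distribution.
We allow an arbitrary test, so that the attacker must convert one statistical experiment into another in the sense of Le Cam \cite{lecam}.
Work on sample amplification shows that generating independent and identically distributed data can be easier than learning their distribution \cite{axelrod}.
The threshold $s=d/2$ that appears below is familiar from the asymptotic equivalence of regression experiments with known designs \cite{brown,reiss}.
The exponents $2s/(2s+d)$ and $4s/(4s+d)$ are those of nonparametric estimation \cite{stone} and testing \cite{ingster}.
Those results do not cover our problem, in which the data are dependent and the design is unknown to the attacker.

\subsubsection{Active Methods}
Watermarking adds a private excitation to the input and looks for it in the output \cite{mo,satch,hespanhol,porter}.
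Moving target defenses vary the dynamics in a way hidden from the attacker \cite{weerakkody}.
Our results measure the protection given by deterministic time variation and compare it with that of a watermark.

\subsection{Contributions}
This paper makes three contributions for the class defined in Assumptions \ref{as:smooth}--\ref{as:stable}.
First, it constructs replay attacks that use no model of the system.
Against a detector with a short log, they last polynomially longer than the estimation rate allows.
Second, it gives tests which show that these durations are optimal in the worst case over the class, up to logarithmic factors.
Third, it determines how the duration changes when the frequencies are disclosed, the full log is kept, or a watermark is added.
To our knowledge these questions have not been studied before.

Two steps of the attack adapt known ideas.
The selection rule of Lemma \ref{lm:select} follows the pairwise comparisons of Goldenshluger and Lepski \cite{gl}.
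The sampler of Lemma \ref{lm:sample} is in the spirit of Bernoulli factories \cite{nacu} and signed-kernel reductions \cite{lou}, and it uses Taylor expansions evaluated at independent estimates, as in \cite{kolt}.

Section \ref{sec:inspire} reviews the generalized replay attack and motivates the construction.
The attacks are given in Section \ref{sec:attack} and the tests in Section \ref{sec:tests}.
Section \ref{sec:compare} compares the result with existing attacks.
The appendix collects standard tools and one deferred proof.

\subsection{Notation}
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and total variation distance is $\TV$.
For $\theta\in\mathbb{T}^d=\mathbb{R}^d/\mathbb{Z}^d$, the sup-norm distance to $0$ is $|\theta|$.
Let $s_0=\lceil s\rceil-1$.
The H\"older norm $\|f\|_s$ is the largest of the sup norms of the derivatives of order at most $s_0$ and the $(s-s_0)$-H\"older constants of those of order $s_0$.
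For matrices it is taken entrywise.

All limits are as $M\to\infty$.
Constants $c>0$ and those in $O(\cdot)$ depend only on the class of systems and may change from line to line.
Put
\[
m=\lceil\log^2M\rceil,\qquad \Lambda=m^\kappa,
\]
where $\kappa$ is a large constant.
A quantity is \emph{negligible} if it is $O(M^{-j})$ for every $j$.
We write $a\lesssim b$ if $a\le m^cb$ for large $M$, and $a\ll b$ if $a\lesssim\Lambda^{-c}b$, where the exponents $c>0$ do not depend on $\kappa$.
The constant $\kappa$ is chosen last, so that each of the finitely many bounds $a\ll1$ below gives $a\le m^{-20}$.

\section{Inspiration for LTV Replay}\label{sec:inspire}
The system of \cite{porter} has state $x_n\in\mathbb{R}^p$, watermark $e_n\in\mathbb{R}^q$, measurement $y_n\in\mathbb{R}^r$, and attack $v_n$, with
\begin{align}
x_{n+1}&=A_nx_n+B_nK_n\hat x_n+B_ne_n+w_n,\label{eq:state}\\
\hat x_{n+1}&=(\AK_n+L_nC_n)\hat x_n+B_ne_n-L_ny_n,\label{eq:obs}\\
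y_n&=C_nx_n+z_n+v_n.\label{eq:out}
\end{align}
Here $\AK_n=A_n+B_nK_n$, and we also write $\AL_n=A_n+L_nC_n$.
The vectors $w_n\sim\mathcal N(0,\Sigma_{w,n})$, $z_n\sim\mathcal N(0,\Sigma_{z,n})$, and $e_n\sim\mathcal N(0,\Sigma_e)$ are all independent.
With attack scaling factor $-1$, the generalized replay attack reports $C_n\xi_n+\zeta_n$, where $\xi_{n+1}=\AK_n\xi_n+\omega_n$ and $\zeta_n,\omega_n$ are noises generated by the attacker.
A recording delayed by $\tau$ steps is governed by $\AK_{n-\tau}$ and $C_{n-\tau}$ instead.

Suppose that the coefficients depend on time through a phase $n\nu\in\mathbb{T}^d$.
For typical $\nu$, the best delay $\tau\le M$ leaves a phase error of about $M^{-1/d}$.
A weighted combination of several delays can cancel this error to order $s$, but two obstacles arise.
The weights may be negative, whereas the covariances of independent signals add with positive weights.
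Also, the right delays depend on $\nu$, which the recording need not determine.
We remove the first obstacle by applying the weights to second moments and then turning nearly unbiased moments into nearly exact samples.
We remove the second by testing candidate delays directly, without estimating $\nu$.

\section{Replaying LTV Systems}\label{sec:attack}
This section defines the class of systems and states the guarantee for the attacker.
Section \ref{sec:inter} proves it.
Fix the dimensions $p,q,r,d\ge1$ and constants $s>0$, $R\ge2$, $\eta\in(0,1)$, and $c_0\in(0,1/8]$.

\begin{asmp}\label{as:smooth}
There is a frequency vector $\nu\in\mathbb{T}^d$ such that $A_n=A(n\nu)$, and likewise for $B,C,K,L,\Sigma_w,\Sigma_z$.
These seven functions have norm $\|\cdot\|_s$ at most $R$, and $\Sigma_w,\Sigma_z\succeq I/R$.
Furthermore, $\Sigma_e=\sigma^2I$, where $\sigma\in[0,1]$ is public and may depend on $M$.
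\end{asmp}

The case $\sigma=0$ is passive detection.
Next, we exclude frequencies that are nearly rational.

\begin{asmp}\label{as:dio}
The vector $\nu$ lies in
$\Omega=\{\nu:\ |\tau\nu|\ge c_0\tau^{-1/d}\log^{-2}(3\tau)\text{ for all integers }\tau\ge1\}$.
\end{asmp}

By a union bound, the complement of $\Omega$ has measure at most $4c_0\le1/2$.
In particular, almost every $\nu$ satisfies the assumption for some $c_0$.

\begin{asmp}\label{as:stable}
For each of the sequences $\AK_n$, $\AL_n$, and $\AK_n+L_nC_n$, started at any phase, every product of $j$ consecutive terms has norm at most $R\eta^j$.
\end{asmp}

The first two conditions relax the contraction conditions of \cite{porter}.
The third says that the controller \eqref{eq:obs} is stable, which is the condition under which replay succeeds for LTI systems \cite{mo}.
The plant itself may be unstable.
Before time $0$ there is no attack, and the system is in steady state, meaning that it was started at time $-\infty$.

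\begin{df}
A \underline{replay attack} of duration $N$ is a randomized map from the recording $(y_{-M},\dots,y_{-1})$ to reports $(y'_0,\dots,y'_{N-1})$, which replace the measurements at those times.
The map may depend on $M,N,\sigma$ and the fixed constants.
If the \underline{frequencies are known}, it may also depend on $\nu$.
It does not otherwise depend on the system.
\end{df}

The detector knows the system and observes the reports and the watermark for $-H\le n<N$.
Its log is \emph{short} if $0\le H\le M/10$ and \emph{full} if $H\ge M$.
From these data it can rebuild $\hat x_n$, and hence the normalized residual of \cite{porter}, up to an error that decays exponentially in $n+H$.
Let $P$ and $P'$ be the laws of its observations without and with the attack.
The smallest possible sum of the false alarm and missed detection probabilities is $1-\TV(P,P')$.

Define the \emph{replay horizon} $N_*=\min\{M^\gamma,\sigma^{-2}\}$, where $0^{-2}=\infty$ and
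\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
\min\left\{\dfrac{4s}{4s+d},\ \dfrac{2s}{s+d}\right\}&\text{short log, unknown frequencies},\\[2ex]
\min\left\{1,\ \dfrac{2s}{d}\right\}&\text{short log, known frequencies},\\[2ex]
\dfrac{2s}{2s+d}&\text{full log, known or unknown frequencies}.
\end{cases}
\end{equation}
The first exponent always lies strictly between the other two.

\begin{theorem}\label{thm:attack}
For sufficiently large $\kappa$, the following holds in each case of \eqref{eq:gamma}.
If $N\le N_*/\Lambda$, there is a replay attack of duration $N$ for which $\TV(P,P')\to0$, uniformly over all systems satisfying Assumptions \ref{as:smooth}--\ref{as:stable}.
\end{theorem}

Theorem \ref{thm:test} shows that no attack has this property when $N\ge\Lambda N_*$.

\subsection{Intermediate Results}\label{sec:inter}
We first reduce the closed loop to a Markov chain described by local covariances.
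For the unattacked system, let
\[
Y_n=(y_{n-m},\dots,y_n),\qquad X_n=Y_nY_n^\T,\qquad \Gamma_n=\E X_n .
\]
We call $[n-m,n]$ the \emph{window} of $X_n$.
Let $u=(u_1,\dots,u_m)$, where $u_1,\dots,u_m$ and $y$ are vectors in $\mathbb{R}^r$ of norm at most $m$.
Define the truncated conditional Gaussian density
\begin{equation}\label{eq:g}
g_\Gamma(y\mid u)=\frac{\exp\left(-\frac12(u,y)^\T\Gamma^{-1}(u,y)\right)}{\int_{\|t\|\le m}\exp\left(-\frac12(u,t)^\T\Gamma^{-1}(u,t)\right)dt}.
\end{equation}

\begin{lm}\label{lm:process}
The unattacked system has the following properties.
\begin{enumerate}
\item[(a)] For some $\rho<1$ and all $j\ge0$, $\E[y_ny_{n-j}^\T]$ is a function of $n\nu$ whose norm $\|\cdot\|_s$ is $O(\rho^j)$.
\item[(b)] Consider subsets of $[-M,-1]$ at mutual distance greater than $m$. The joint law of the restrictions of $(y,e)$ to these sets is at negligible total variation distance from the product of its marginals.
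\item[(c)] Let $H\ge m$ and $N\le M$. Let $P_0$ be the law in which $e$ and $y_{-H},\dots,y_{-1}$ are nominal and $y_0,\dots,y_{N-1}$ are then drawn successively from $g_{\Gamma_n}(\cdot\mid y_{n-m},\dots,y_{n-1})$. Then $\TV(P,P_0)\le O(\sigma\sqrt N)+o(1)$.
\end{enumerate}
\end{lm}

The proof is in the appendix.
The event that one of $y_{-m},\dots,y_{-1}$ has norm greater than $m$ has negligible probability, and we ignore it.

Next, we construct the combinations of delays.
A \emph{filter} is a real sequence $a$ supported in $[1,M]$, acting by $(a*X)_n=\sum_\tau a_\tau X_{n-\tau}$.
Its nonzero entries are its \emph{taps}.
It is \emph{$\ell$-accurate} for $\nu$ if $\|a\|_1=O(1)$ and, for all $f$ and $\theta$,
\begin{equation}\label{eq:accurate}
\Big|f(\theta)-\sum_\tau a_\tau f(\theta-\tau\nu)\Big|\lesssim\ell^{-s/d}\|f\|_s .
\end{equation}
Let $J$ be the dimension of the space of polynomials of degree at most $s_0$ in $d$ variables.

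\begin{lm}\label{lm:filter}
Let $\nu\in\Omega$ and $1\le\ell\le M$.
\begin{enumerate}
\item[(a)] Any $J$ disjoint blocks of $\ell$ consecutive integers in $[1,M]$ support an $\ell$-accurate filter with at most one tap in each block.
\item[(b)] If $\ell=o(M)$, any interval in $[1,M]$ of length at least $M/20$ supports an $\ell$-accurate \emph{spread} filter. This is a filter whose taps have size $O(\ell/M)$ and lie in disjoint blocks of $\ell$ consecutive integers, one tap to a block.
\item[(c)] There is a set $\Omega'\subset\Omega$ of size $M^{O(1)}$, not depending on $\nu$, such that for some $\nu'\in\Omega'$ all the filters built for $\nu'$ in (a) and (b) are also $\ell$-accurate for $\nu$.
\end{enumerate}
\end{lm}

\begin{proof}(Lemma \ref{lm:filter})
We first show that, as $\tau$ ranges over a block, the points $\tau\nu$ are $\epsilon$-dense with $\epsilon\lesssim\ell^{-1/d}$.
Put
\[
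D_0=(\log^2(3M)/c_0)^d,\qquad t_1=\frac{\ell-1}{(d+1)D_0}.
\]
If $t_1<1$, then $\ell\lesssim1$ and $\epsilon=1$ suffices.
Otherwise put $h=(D_0t_1)^{-1/d}$ and consider the lattice of points $((\tau\nu+j)/h,\ \tau/t_1)$ with $\tau\in\mathbb{Z}$ and $j\in\mathbb{Z}^d$.
Its covolume is $D_0$, and by Assumption \ref{as:dio} it has no nonzero point of sup norm less than $1$.
By (B4) in the appendix, every point of $\mathbb{R}^{d+1}$ is within $(d+1)D_0/2$ of the lattice.
Apply this to $(\theta/h,t_0/t_1)$, where $t_0$ is the center of the block.
We obtain $\tau$ in the block with $|\tau\nu-\theta|\le(d+1)D_0h/2\lesssim\ell^{-1/d}$.

Fix points $\theta_1,\dots,\theta_J\in\mathbb{R}^d$ at which interpolation of degree $s_0$ is unique.
By continuity there is $\epsilon_0>0$ such that, after each point is moved by at most $\epsilon_0$, evaluation of such polynomials at $0$ is still a combination of the $J$ values with bounded weights.
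Choose $\tau_j$ in block $j$ so that $-\tau_j\nu$ has a representative within $\epsilon$ of $\epsilon\theta_j/\epsilon_0$.
The weights are invariant under scaling, and the representatives have size $O(\epsilon)$.
Taylor's theorem at $\theta$ now gives \eqref{eq:accurate}, proving (a).

For (b), cut the interval into at least $cM/\ell$ groups of $J$ blocks and average the filters from (a).
For (c), let $\Omega'$ be a maximal $M^{-1-\max\{s,1\}/d}$-separated subset of $\Omega$.
Replacing $\nu$ by the nearest $\nu'\in\Omega'$ changes the left side of \eqref{eq:accurate} by $O((M|\nu-\nu'|)^{\min\{s,1\}})\|f\|_s=O(M^{-s/d})\|f\|_s$.
\end{proof}

For sequences of matrices, write $\langle F,F'\rangle=\sum_{n=0}^{N-1}\tr(F_n^\T F'_n)$ and $\|F\|_N^2=\langle F,F\rangle$.
The bias of a filter during the attack is
\[
D(a)=\|\Gamma-a*\Gamma\|_N^2 .
\]
It involves future covariances.
However, $\Gamma-a*\Gamma$ is itself a smooth function of the phase, so an accurate filter predicts it from the past.
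This is the basis of the next lemma.

\begin{lm}\label{lm:select}
Suppose that $N\le M/100$ and
\begin{equation}\label{eq:cond}
N\ell^{-2s/d}\ll1,\qquad N\ell(N+\ell)\ll M^2 .
\end{equation}
Let $\mathcal A$ be a family of $M^{O(1)}$ filters supported in $[1,M/5]$ with $\|a\|_1=O(1)$, one of which is $\ell$-accurate for $\nu$.
Using only $y_t$ for $-M\le t\le-M/4$, and without knowing $\nu$, one can choose $a\in\mathcal A$ such that $D(a)\ll1$ except with negligible probability.
\end{lm}

\begin{proof}(Lemma \ref{lm:select})
For each $\nu'\in\Omega'$, take spread filters $b$ and $b'$ built for $\nu'$ and supported in $[0.3M,0.35M]$ and $[0.7M,0.75M]$, respectively.
Put $\Delta^a=\Gamma-a*\Gamma$ and $\hat\Delta^a=X-a*X$.
Choose $a$ to minimize $\max_{\nu'}Z(a,\nu')$, where
\[
Z(a,\nu')=\langle b*\hat\Delta^a,\ b'*\hat\Delta^a\rangle .
\]
The first factor uses times in $[-0.56M,-0.29M]$ and the second uses times in $[-0.96M,-0.69M]$.
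By Lemma \ref{lm:process}(b), we may treat these two parts of the recording as independent.

Let $\phi$ and $\phi'$ be the two factors minus their means, restricted to $0\le n<N$.
By the Gaussian fourth moment formula and Lemma \ref{lm:process}(a), the covariance operator of the sequence $X$ has absolute row sums $\lesssim1$, and hence norm $\lesssim1$.
The same norm bound holds for $\hat\Delta^a$, since $\|a\|_1=O(1)$.
Therefore $\|\Cov\phi\|_F\lesssim\|\mathcal R\|_F$, where $\mathcal R$ is the $N\times N$ matrix with entries $\mathcal R_{nn'}=\sum_\tau b_\tau b_{\tau+n-n'}$.
Each entry is $O(\ell/M)$.
An interval of length $2N$ contains $O(1+N/\ell)$ taps of $b$, so each absolute row sum is $O((N+\ell)/M)$.
Consequently,
\[
\|\mathcal R\|_F^2=O\big(N\ell(N+\ell)/M^2\big)\ll1 .
\]
The same applies to $\phi'$.
It follows that $\E\langle\phi,\phi'\rangle^2=\tr(\Cov\phi\,\Cov\phi')\ll1$, and that $\E\langle\phi,F\rangle^2$ and $\E\langle\phi',F\rangle^2$ are $\ll\|F\|_N^2$ for deterministic $F$.
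By (B2) and a union bound, except with negligible probability all pairs $(a,\nu')$ satisfy
\begin{equation}\label{eq:Z}
\big|Z(a,\nu')-\langle b*\Delta^a,b'*\Delta^a\rangle\big|\ll1+\|b*\Delta^a\|_N+\|b'*\Delta^a\|_N .
\end{equation}

Let $a_0\in\mathcal A$ be accurate for $\nu$.
Then $\|\Delta^{a_0}_n\|_F\lesssim\ell^{-s/d}$ for every integer $n$.
By \eqref{eq:cond}, both $\|b*\Delta^{a_0}\|_N$ and $\|b'*\Delta^{a_0}\|_N$ are $\ll1$ for every $\nu'$.
Hence $\max_{\nu'}Z(a_0,\nu')\le\epsilon$ for some $\epsilon\ll1$.

For an arbitrary $a\in\mathcal A$, the entries of $\Delta^a_n$ are functions of $n\nu$ with bounded H\"older norm.
For the $\nu'$ given by Lemma \ref{lm:filter}(c), both $\|b*\Delta^a-\Delta^a\|_N$ and $\|b'*\Delta^a-\Delta^a\|_N$ are therefore $\ll1$.
After enlarging $\epsilon\ll1$, \eqref{eq:Z} gives $Z(a,\nu')\ge D(a)-\epsilon(1+\sqrt{D(a)})$.
For the selected $a$ the left side is at most $\epsilon$, so $D(a)=O(\epsilon)$.
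\end{proof}

The last ingredient is a sampler whose error depends on the bias of its inputs.
Their fluctuations only have to be smaller than a power of $1/\log M$.

\begin{lm}\label{lm:sample}
Let $\Gamma\succeq cI$, and let $G,G_0,\dots,G_m$ denote real symmetric matrices.
The following hold uniformly in $u$ and $y$, and also when $u$ is absent from \eqref{eq:g}.
\begin{enumerate}
\item[(a)] If $\|G-\Gamma\|\le m^{-4}$, then $|g_G/g_\Gamma-1|\le m^4\|G-\Gamma\|$.
\item[(b)] There is a randomized rule, not depending on $\Gamma$, that maps $(G_0,\dots,G_m,u)$ to a vector $y$ and has the following property.
Suppose that the $G_i$ are independent, $\|\E G_i-\Gamma\|\le\beta$, $\E\|G_i-\Gamma\|^2\le1$, and the event $\mathcal E=\{\max_i\|G_i-\Gamma\|\le m^{-5}\}$ fails with negligible probability.
Then, conditioned on $\mathcal E$, the density of $y$ equals $g_\Gamma(y\mid u)$ up to a relative error of $O(m^4\beta)$ plus a negligible term.
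\end{enumerate}
\end{lm}

\begin{proof}(Lemma \ref{lm:sample})
Let $G\succeq cI/2$, and let $E$ be complex symmetric with $\|E\|\le m^{-4}$.
Since $\|(u,y)\|^2\le2m^3$, replacing $G$ by $G+E$ changes each exponent in \eqref{eq:g} by $O(1/m)$.
Thus $E\mapsto g_{G+E}/g_G-1$ is holomorphic, is bounded by $1$, and vanishes at $0$.
The Schwarz lemma, applied with center $\Gamma$, gives (a).
By (B5),
\[
g_{G+E}=g_G\Big(1+\sum_{j\ge1}\Phi_j(E,\dots,E)\Big),
\]
where $\Phi_j$ is a symmetric $j$-linear form of norm at most $(3m^4)^j$ that depends on $G,u,y$.
Each $g_{G+E}$ has integral $1$, so by polarization $\int g_G\,\Phi_j(E_1,\dots,E_j)\,dy=0$.

The rule takes $G=G_0$ and draws $y$ from
\begin{equation}\label{eq:ghat}
\hat g=g_{G_0}\Big(1+\sum_{j=1}^m\Phi_j(G_1-G_0,\dots,G_j-G_0)\Big).
\end{equation}
It returns $0$ if this is not a probability density.
On $\mathcal E$, term $j$ has size at most $(6/m)^j$, so $\hat g$ is positive and has integral $1$.

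Condition on $\mathcal E$.
The $G_i$ remain independent, and by the Cauchy--Schwarz inequality their means move by a negligible amount, which we add to $\beta$.
Given $G_0$, taking the expectation of \eqref{eq:ghat} replaces each $G_i$, $i\ge1$, by its mean.
Replacing these means by $\Gamma$ changes the bracket by at most
\[
\sum_{j\ge1}j(3m^4)^j(2m^{-5})^{j-1}\beta=O(m^4\beta).
\]
The bracket is then the Taylor polynomial of $g_\Gamma/g_{G_0}$, whose remainder is at most $\sum_{j>m}(6/m)^j$ and is negligible.
Finally $g_{G_0}\le2g_\Gamma$ by (a), and averaging over $G_0$ proves (b).
\end{proof}

We can now assemble the attacks.

\begin{proof}(Theorem \ref{thm:attack})
In the short log cases we may take $H=\lfloor M/10\rfloor$.
Since $N\sigma^2\ll1$, Lemma \ref{lm:process}(c) shows that it suffices to prove $\TV(P',P_0)\to0$.
In the first and third cases of \eqref{eq:gamma}, put $\ell=\lceil M^{\gamma d/(2s)}\rceil$.
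Then
\[
N\ell^{-2s/d}\le\Lambda^{-1},\qquad N^2\ell\le2\Lambda^{-2}M^{\gamma(4s+d)/(2s)},\qquad N\ell^2\le4\Lambda^{-1}M^{\gamma(s+d)/s}.
\]
Both exponents of $M$ are at most $2$, so \eqref{eq:cond} holds.

\emph{Case 1 (short log).}
We use $m^{18}$ filters for each pair $(j,i)$, where $j$ is a residue modulo $2m+2$ and $0\le i\le m$.
Give each filter its own $J$ blocks in $[0.12M,0.2M]$.
There are $\lesssim1$ blocks and $N\ll M$, so they can have a common length $\gtrsim M$ and gaps greater than $N+2m+2$.

If $\nu$ is known, take the filters of Lemma \ref{lm:filter}(a), for which $D(a)\lesssim NM^{-2s/d}\ll1$.
If $\nu$ is unknown, choose each filter by Lemma \ref{lm:select}, where $\mathcal A$ consists of the filters built on its blocks for all $\nu'\in\Omega'$.
In either case, except with negligible probability,
\begin{equation}\label{eq:beta}
\sum_{n=0}^{N-1}\beta_n^2\ll1,\qquad\text{where }\beta_n=\max_a\|\Gamma_n-(a*\Gamma)_n\|_F
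\end{equation}
and the maximum is over the chosen filters.
Let $G_{n,i}$ be the average of $(a*X)_n$ over the $m^{18}$ filters assigned to $(n\bmod(2m+2),\,i)$.
The attacker generates $y'_n$ by applying Lemma \ref{lm:sample}(b) to $G_{n,0},\dots,G_{n,m}$, with $u$ equal to the preceding $m$ reports.

The selection uses times up to $-M/4$, the matrices $G_{n,i}$ use times in $[-0.21M,-0.11M]$, and the log begins at $-H$.
By Lemma \ref{lm:process}(b) we may treat these three parts as independent.
Condition on the first part, which fixes the filters.
The windows used for different taps or different $n$ are more than $m$ apart.
Applying Lemma \ref{lm:process}(b) again, we may treat them as independent too.

The $G_{n,i}$ are now independent of each other, of the log, and of the watermark seen by the detector.
Their entries have variance $O(m^{-18})$, and their bias is at most $\beta_n\le m^{-10}$.
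By (B2), except with negligible probability, all of them satisfy $\|G_{n,i}-\Gamma_n\|=O(m^{-6})$.
Condition on the events $\mathcal E$ of Lemma \ref{lm:sample}(b) for all $n$.
The reports then form a Markov chain of order $m$, whose transition density at time $n$ equals $g_{\Gamma_n}$ up to relative error $O(m^4\beta_n)$ plus a negligible term.
By (B1) and \eqref{eq:beta}, the resulting law is at total variation distance $o(1)$ from $P_0$.

\emph{Case 2 (full log).}
Use Lemma \ref{lm:select} to choose $a$ among the spread filters built on $[0.12M,0.2M]$ for all $\nu'\in\Omega'$.
Put $G_n=(a*X)_n$, and draw $y'_n$ from $g_{G_n}$ given the preceding $m$ reports.
For each candidate filter, the entries of $(a*X)_n$ have variance $\lesssim\|a\|_2^2=O(\ell/M)$.
By (B2) and a union bound over the candidates, except with negligible probability,
\[
\sum_{n=0}^{N-1}\|G_n-\Gamma_n\|^2\lesssim D(a)+N\ell/M\ll1,
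\]
because $N\ell\le2M/\Lambda$.
Condition on the log, which determines the $G_n$, and on the watermark.
Lemma \ref{lm:sample}(a) and (B1) give $\TV(P',P_0)\to0$.
\end{proof}

\section{Matching Statistical Tests}\label{sec:tests}
This section shows that the horizon in Theorem \ref{thm:attack} is optimal up to logarithmic factors.
The tests depend on the system but not on the attack.

\begin{theorem}\label{thm:test}
For sufficiently large $\kappa$, the following holds in each case of \eqref{eq:gamma}.
If $N\ge\Lambda N_*$, there is a probability distribution on the systems satisfying Assumptions \ref{as:smooth}--\ref{as:stable}, and a test for each system, such that the average probabilities of false alarm and missed detection tend to $0$ uniformly over all replay attacks of duration $N$.
In particular, every such attack has $\TV(P,P')\ge1-o(1)$ for some system in the class.
\end{theorem}

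Time variation in the sensor noise alone is enough.
Take $A=0$, $K=0$, $L=0$, and $\Sigma_w=I$.
Let $B$ and $C$ have entry $1$ in position $(1,1)$ and zeros elsewhere.
Let $\Sigma_z=\operatorname{diag}(1+f,1,\dots,1)$ with $\|f\|_s\le1/2$.
Only the first output coordinate depends on $f$ or on the watermark.
In this section $y_n$ and $e_n$ denote first coordinates, so that without an attack the $y_n$ are independent and
\begin{equation}\label{eq:static}
y_n\sim\mathcal N\big(0,\ 2+\sigma^2+f(n\nu)\big).
\end{equation}
We call a duration \emph{detectable} if the conclusion of Theorem \ref{thm:test} holds for it.
Longer durations are then detectable too.
We begin with the bounds that hold even when the frequencies are known.

\begin{lm}\label{lm:known}
Fix $\nu\in\Omega$ and disclose it to the attacker.
The following durations are detectable:
\begin{enumerate}
\item[(a)] $\lceil\Lambda\sigma^{-2}\rceil$, when $\sigma>0$;
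\item[(b)] $\lceil\Lambda M\rceil$;
\item[(c)] $\lceil\Lambda M^{2s/d}\rceil$, when $2s<d$;
\item[(d)] $\lceil\Lambda M^{2s/(2s+d)}\rceil$, when the log is full.
\end{enumerate}
Only (d) uses the log.
\end{lm}

\begin{proof}(Lemma \ref{lm:known})
For (a), take $f=0$ and use $\sum_{n=1}^{N-1}\operatorname{sign}(y_n)\operatorname{sign}(e_{n-1})$, a bounded version of the correlation statistic of \cite{porter}.
Its nominal mean is at least $c\sigma N$.
Under attack its mean is $0$, because the reports are independent of $e_0,e_1,\dots$.
Its variance is at most $N$ in both cases, so Chebyshev's inequality applies.

For (b), let $f\in[0,1/2]$ be constant, with $\vartheta=\log(2+\sigma^2+f)$ uniform on its range.
The logarithm of the recorded sum of squares is sufficient for $\vartheta$.
Its density $p_\vartheta$ is a translate of a unimodal density of height $O(\sqrt M)$.
Any randomized function of the recording is therefore within $\epsilon$ of $\vartheta$ with probability at most $O(\epsilon)\int\sup_\vartheta p_\vartheta=O(\epsilon\sqrt M)$.
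Without an attack, $\log(N^{-1}\sum_{n=0}^{N-1}y_n^2)-\vartheta=O_P(N^{-1/2})$.
Raising an alarm when the absolute difference exceeds $\epsilon=\Lambda^{-1/4}M^{-1/2}$ proves (b).

For (c) and (d) we have $N\le M$, so the phases $n\nu$ with $-M\le n<N$ are separated by $\gtrsim M^{-1/d}$.
Partition $\mathbb{T}^d$ into cubes of side $h$, where $1/(3h)$ is an integer.
In (c), choose $h\gtrsim M^{-1/d}$ with $3h$ below the separation.
In (d), choose $h$ of order $M^{-1/(2s+d)}$, so that a cube of side $3h$ contains $\lesssim Mh^d=O(h^{-2s})$ phases.
In both cases there is $\mu$ with $h^s\lesssim\mu\le ch^s$ such that each cube of side $3h$ contains at most $\mu^{-2}$ phases, and $\mu^2N\to\infty$.

Color the cubes by their coordinates modulo $3$.
One color contains at least $3^{-d}N$ of the future phases, meaning those with $0\le n<N$.
Index by $j$ the cubes of that color that contain a future phase, and let $N_j$ be the number they contain.
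Let $\varphi_j$ be a scaled copy of a fixed smooth bump with values in $[0,1]$, equal to $1$ on cube $j$ and supported inside the concentric cube of side $3h$.
Put $f=\mu\sum_j\lambda_j\varphi_j$, where the $\lambda_j\in\{0,1\}$ are independent and uniform.
Then $\|f\|_s\le1/2$ if $c$ is small.

Let $p_\lambda$ be the nominal density of $\mathbf y=(y_0,\dots,y_{N-1})$.
Let $\lambda'$ be an independent draw from the posterior of $\lambda$ given the recording, and put $\bar p(\mathbf y)=\E[\sqrt{p_{\lambda'}(\mathbf y)}\mid\text{recording}]$.
In (d) the detector computes $\bar p$ from its log.
In (c) no bump meets a recorded phase, so the posterior is the prior and no log is needed.
The test accepts when $\sqrt{p_\lambda(\mathbf y)}\ge t\,\bar p(\mathbf y)$.

Under attack, the reports are independent of $\lambda$ given the recording.
By Markov's inequality the test accepts with probability at most $1/t$.
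Without an attack, it rejects with probability at most
\[
t\,\E\int\sqrt{p_\lambda}\,\bar p=t\,\E\int\sqrt{p_\lambda p_{\lambda'}}\le t\prod_j\Big(1-\pi_j\big(1-e^{-c\mu^2N_j}\big)\Big),
\]
where $\pi_j$ is the probability that $\lambda_j\ne\lambda'_j$.
Here we used (B1) and the independence of the pairs $(\lambda_j,\lambda'_j)$.
Let $q_0$ and $q_1$ be the two possible densities of the recorded measurements under bump $j$.
There are at most $\mu^{-2}$ such measurements, so the Cauchy--Schwarz inequality and (B1) give
\[
\pi_j=\int\frac{q_0q_1}{q_0+q_1}\ge\frac12\Big(\int\sqrt{q_0q_1}\Big)^2\ge c .
\]
Since $\mu^2N_j\le1$, the false alarm probability is at most $te^{-c\mu^2N}$.
Taking $t=e^{c\mu^2N/2}$ completes the proof.
\end{proof}

When the frequencies are unknown, it is not enough to show that the attacker cannot estimate $f$.
The attack of Theorem \ref{thm:attack} reproduces features that it cannot estimate, and an attacker might try to do so for many values of $\nu$ at once.
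The next lemma limits this possibility.

\begin{lm}\label{lm:blind}
Let $\gamma=\min\{4s/(4s+d),\,2s/(s+d)\}$.
If the frequencies are unknown, then $N=\lceil\Lambda M^\gamma\rceil$ is detectable without using the log.
\end{lm}

\begin{proof}(Lemma \ref{lm:blind})
\emph{Step 1 (the systems).}
Put
\[
Q=\big\lceil(\Lambda^{1/2}M^\gamma)^{1/(2s)}\big\rceil,\qquad k=(2Q+1)^d-1,\qquad \mu=m^{-2}Q^{-s},\qquad
\chi(\theta)=\frac1k\sum_{0<\|j\|_\infty\le Q}e^{2\pi\mathrm{i}\,j\cdot\theta}.
\]
Since $2s/(2s+d)<\gamma\le2s/(s+d)$ and $\gamma<1$, for large $M$ we have
\begin{equation}\label{eq:scales}
N\le M,\qquad k\le M^{1-c},\qquad Nk\ge M^{1+c},\qquad \mu^2N\to\infty .
\end{equation}
Let $\nu$ be uniform on $\mathbb{T}^d$.
Independently, let $\mathcal G$ be the centered real Gaussian trigonometric polynomial with covariance $\mu^2\chi(\theta-\theta')$.
Define
\[
F=(\mathcal G(n\nu))_{0\le n<N},\qquad f=\E[\mathcal G\mid F,\nu].
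\]
Then $f(n\nu)=F_n$ for $0\le n<N$.
Given $\nu$, the function $f$ is a Gaussian trigonometric polynomial of degree at most $Q$ with pointwise variance at most $\mu^2$.
By (B6) and a union bound, $\|f\|_s=O(Q^s\mu m)=O(1/m)$ except with negligible probability.
We set the nominal measurements and the recording to $0$ on the exceptional event.
At the end we condition on $\nu\in\Omega$ and $\|f\|_s\le1/2$.
This multiplies the error probabilities by at most $3$, so it suffices to work with the unconditioned distribution.

For positive integers $\tau$ and $\tau'$,
\begin{equation}\label{eq:gcd}
\E\chi(\tau\nu)=0,\qquad 0\le\E[\chi(\tau\nu)\chi(\tau'\nu)]\le\frac{3^d}{k}\,\frac{\gcd(\tau,\tau')}{\max\{\tau,\tau'\}} .
\end{equation}
Indeed, the second expectation is $k^{-2}$ times the number of pairs of indices with $\tau j=\tau'j'$.
These pairs are $(\tau'i,\tau i)/\gcd(\tau,\tau')$, where $i\in\mathbb{Z}^d$ and $0<\|i\|_\infty\le Q\gcd(\tau,\tau')/\max\{\tau,\tau'\}$.
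Bounds of this kind are classical for dilated sums \cite{gal}.

\emph{Step 2 (the test).}
Let $\psi_n=\mathbf 1\{|y_n|>1\}-\pi_0$, where $\pi_0$ is the probability that a $\mathcal N(0,2+\sigma^2)$ variable exceeds $1$ in absolute value.
Without an attack and given the system, $F^\T\psi$ has mean at least $c_1\|F\|^2$, for a constant $c_1>0$, and variance at most $\|F\|^2$.
By \eqref{eq:gcd}, the ratio $\|F\|^2/(\mu^2N)$ has mean $1$ and variance $O(1/N+1/k)$.
The test that accepts when $F^\T\psi\ge c_1\mu^2N/2$ therefore has vanishing false alarm probability.
It remains to prove that $F^\T\psi=o_P(\mu^2N)$ under attack.

\emph{Step 3 (a stronger attacker).}
Put $\varsigma=m^{-7}$.
Instead of the recording, give the attacker conditionally independent variables $W_t\sim\mathcal N(f(t\nu),\varsigma^2)$ for $-M\le t<0$.
From $W_t$ it can produce $m+1$ independent $\mathcal N(f(t\nu),(m+1)\varsigma^2)$ variables.
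To do so it draws $m+1$ centered Gaussians with that variance, subtracts their average, and adds $W_t$, which is the cloning device of \cite{brennan}.
Adding $2+\sigma^2$ and applying Lemma \ref{lm:sample}(b) with $\beta=0$ reproduces \eqref{eq:static} with negligible error.
We may therefore assume that $\psi\in[-1,1]^N$ is a randomized function of $W$.

\emph{Step 4 (the recording hides $\nu$).}
Given $\nu$, write $F=U\lambda$ and $(f(t\nu))_{-M\le t<0}=T\lambda$, where $\lambda$ is a standard Gaussian vector of dimension at most $\min\{N,k\}$.
By the definition of $f$,
\begin{equation}\label{eq:cross}
(UU^\T)_{nn'}=\mu^2\chi((n-n')\nu),\qquad (TU^\T)_{tn}=\mu^2\chi((n-t)\nu),
\end{equation}
and $TT^\T$ is dominated by the covariance of $(\mathcal G(t\nu))_{-M\le t<0}$.
With probability $1-O(k/M)$, the numbers $j\cdot\nu$ with $\|j\|_\infty\le Q$ are $1/M$-separated modulo $1$.
Call such $\nu$ good.
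For good $\nu$, (B3) gives $\|TT^\T\|\le2\mu^2M/k$, and so
\[
\|TT^\T\|_F^2\le\min\{N,k\}\Big(\frac{2\mu^2M}{k}\Big)^2
\le8\min\Big\{\Lambda^{-d/(2s)}M^{2-\gamma(s+d)/s},\ \Lambda^{-1}M^{2-\gamma(4s+d)/(2s)}\Big\}\ll1 .
\]
The last step holds because one of the two exponents of $M$ is zero.

Given $\nu$, we have $W\sim\mathcal N(0,\varsigma^2I+TT^\T)$.
By (B1), at a cost of $o(1)$ in total variation we may instead take $W\sim\mathcal N(0,\varsigma^2I)$, independent of $\nu$.
We keep the conditional law of $\lambda$ given $(W,\nu)$.
This law is Gaussian, with mean $(\varsigma^2I+T^\T T)^{-1}T^\T W$ and covariance at most $I$.
The pair $(W,\psi)$ is now independent of $\nu$.

\emph{Step 5 (the statistic under attack).}
Write $\lambda=\varsigma^{-2}T^\T W+\lambda_1+\lambda_2$, where $\lambda_2$ is the deviation of $\lambda$ from its conditional mean.
A singular value decomposition of $T$ gives $\E[\|\lambda_1\|^2\mid\nu]\le\tr[(\varsigma^{-2}T^\T T)^3]\le1$ for good $\nu$.
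By \eqref{eq:gcd}, \eqref{eq:cross}, and independence, $\E\|U^\T\psi\|^2=\mu^2\E\|\psi\|^2\le\mu^2N$.
Hence
\[
(\lambda_1+\lambda_2)^\T U^\T\psi=O_P(\mu\sqrt N)=o_P(\mu^2N).
\]
By \eqref{eq:cross}, the remaining part of $F^\T\psi$ is
\begin{equation}\label{eq:main}
\varsigma^{-2}\mu^2\sum_{\tau=1}^{2M}\chi(\tau\nu)S_\tau,\qquad S_\tau=\sum_{n=0}^{N-1}\psi_nW_{n-\tau},
\end{equation}
where $W$ is extended by zero.
Except with negligible probability, all coefficients of the discrete Fourier transform of $W$ of length $2M$ are $\lesssim\sqrt M$.
Parseval's identity then gives $\sum_\tau S_\tau^2\lesssim NM$ for every $\psi\in[-1,1]^N$.
Moreover, for $\tau\le2M$,
\[
\sum_{\tau'\le2M}\frac{\gcd(\tau,\tau')}{\max\{\tau,\tau'\}}\le\sum_{l\mid\tau}\ \sum_{i\le2M}\frac1i=M^{o(1)},
\]
since $\tau$ has $M^{o(1)}$ divisors.
The norm of a symmetric matrix is at most its largest absolute row sum.
By \eqref{eq:gcd}, the second moment over $\nu$ of $\sum_\tau\chi(\tau\nu)S_\tau$ is therefore at most $M^{o(1)}NM/k$.
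Thus \eqref{eq:main} is $O_P\big(\mu^2N\cdot M^{o(1)}\sqrt{M/(Nk)}\big)$, which is $o_P(\mu^2N)$ by \eqref{eq:scales}.
All of these bounds are uniform over attacks.
\end{proof}

\begin{proof}(Theorem \ref{thm:test})
If $N_*=\sigma^{-2}$, apply Lemma \ref{lm:known}(a).
Otherwise, the three cases of \eqref{eq:gamma} follow from Lemma \ref{lm:blind}, Lemma \ref{lm:known}(b) and (c), and Lemma \ref{lm:known}(d), respectively.
\end{proof}

\section{Comparison with Existing Attacks}\label{sec:compare}
Let $\sigma=0$.
Suppose that an attack fits an accurate model, in the sense that the law of its reports given the recording is, on average, close in total variation to the true conditional law.
Such an attack also deceives a detector with $H=M$.
By Theorem \ref{thm:test}, its worst-case duration is at most $\Lambda M^{2s/(2s+d)}$.
Verbatim replay has a different limit.

\begin{theorem}\label{thm:verbatim}
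For sufficiently large $\kappa$, there is a system in the class with the following property.
If $\Lambda M^{2/d}\le N\le M$, one test detects, with vanishing error probabilities, every attack $y'_n=y_{n-\tau}$ whose delay $\tau\in[N,M]$ is chosen from the recording and $\nu$.
\end{theorem}

\begin{proof}(Theorem \ref{thm:verbatim})
Use \eqref{eq:static} with a fixed $\nu\in\Omega$ and $f(\theta)=c\sum_i\cos2\pi\theta_i$.
Then
\[
f(\theta)-f(\theta-\tau\nu)=-2c\sum_i\sin(\pi\tau\nu_i)\sin(2\pi\theta_i-\pi\tau\nu_i).
\]
The orbit of $\nu$ is dense by the proof of Lemma \ref{lm:filter}, and hence equidistributed.
The empirical Gram matrix of the functions $\cos2\pi\theta_i$ and $\sin2\pi\theta_i$ thus tends to $I/2$.
Uniformly in $\tau$,
\[
\sum_{n=0}^{N-1}\big(f(n\nu)-f((n-\tau)\nu)\big)^2\ge cN|\tau\nu|^2\gtrsim\Lambda .
\]
By (B1), the likelihood ratio test against each fixed delay has negligible errors.
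Raise an alarm if any of these tests does, and take a union bound over $\tau$.
\end{proof}

For example, let $d=4$ and $s=2$.
Up to logarithmic factors, verbatim replay and accurate model fitting are both limited to $M^{1/2}$ steps in the worst case.
Against a short log, the attack of Theorem \ref{thm:attack} lasts $M^{2/3}$ steps without knowledge of the frequencies and $M$ steps with it.
The gap to model fitting is already present for one frequency and Lipschitz coefficients, where the three exponents in \eqref{eq:gamma} are $4/5$, $1$, and $2/3$.

\section{Conclusion}
For quasi-periodic Gaussian systems satisfying Assumptions \ref{as:smooth}--\ref{as:stable}, a recording of length $M$ can stand in for the system for $\min\{M^\gamma,\sigma^{-2}\}$ steps, up to logarithmic factors, and in the worst case for no longer.
The difficulty of identifying an LTV system therefore overstates its resistance to replay, unless the detector compares new measurements with the data that the attacker may have recorded.
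Keeping the frequencies secret and keeping a full log each lower the exponent.
A watermark lowers it further when $\sigma^2$ is polynomially larger than $M^{-\gamma}$.

The converse is a worst-case statement, and particular systems, such as LTI systems, can be replayed for longer.
The logarithmic factors in the attack are large and have not been optimized, so the results describe asymptotic limits and not a practical implementation.

\appendix
\subsection{Statistical Background}
The proofs use the following standard facts.

\emph{(B1) Distances between laws.}
Pinsker's inequality states that $\TV^2\le\mathrm{KL}/2$, where KL is the Kullback--Leibler divergence.
If $|p/q-1|\le\epsilon$, then $\mathrm{KL}(p\|q)\le\epsilon^2$.
By the chain rule, two processes with the same initial law whose transition densities have relative errors $\epsilon_n$ satisfy $\TV^2\le\sum_n\epsilon_n^2/2$.
If $\Sigma\succeq tI$, then $\TV(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))=O(\|\Sigma-\Sigma'\|_F/t)$.
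The affinity $\int\sqrt{pq}$ is multiplicative over independent observations and bounds the sum of the errors of the likelihood ratio test.
For centered Gaussians with variances $v,v'\in[1,4]$, it lies between $e^{-(v-v')^2/c}$ and $e^{-c(v-v')^2}$.

\emph{(B2) Hypercontractivity \cite[Ch.~6]{janson}.}
If $Z$ is a polynomial of degree at most $4$ in jointly Gaussian variables, then $|Z|>t(\E Z^2)^{1/2}$ has probability $O(e^{-c\sqrt t})$.
For $t=m^2$ this is negligible.

\emph{(B3) The large sieve \cite{mv}.}
If the real numbers $\alpha_j$ are $\epsilon$-separated modulo $1$ and $t$ ranges over $M$ consecutive integers, then
\[
\sum_j\Big|\sum_ta_te^{2\pi\mathrm{i}\,t\alpha_j}\Big|^2\le(M+\epsilon^{-1})\sum_t|a_t|^2 .
\]

\emph{(B4) Minkowski's second theorem \cite{cassels}.}
The product of the successive minima of a lattice in $\mathbb{R}^{d+1}$, in the sup norm, is at most its covolume $D_0$.
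If the first minimum is at least $1$, there are thus $d+1$ independent lattice vectors of norm at most $D_0$.
Rounding coordinates in these vectors puts every point within $(d+1)D_0/2$ of the lattice.

\emph{(B5) Cauchy estimates and polarization.}
Suppose that a holomorphic function is bounded by $1$ on the ball of radius $\epsilon$ in a complex normed space.
Then its homogeneous Taylor term of degree $j$ comes from a symmetric $j$-linear form of norm at most $\epsilon^{-j}j^j/j!\le(3/\epsilon)^j$.

\emph{(B6) Bernstein's inequality.}
A trigonometric polynomial $f$ of degree at most $Q$ in each variable satisfies $\|f\|_s=O(Q^s)\|f\|_\infty$.
Also, $\|f\|_\infty$ is at most twice the maximum of $|f|$ on a fixed grid of $O(Q^d)$ points.

\subsection{Omitted Proof}
\begin{proof}(Lemma \ref{lm:process})
Let $\delta_n=\hat x_n-x_n$, and write $e_n=\sigma\bar e_n$ with $\bar e_n$ standard Gaussian.
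Without an attack,
\[
x_{n+1}=\AK_nx_n+B_nK_n\delta_n+B_ne_n+w_n,\qquad \delta_{n+1}=\AL_n\delta_n-w_n-L_nz_n .
\]
This system is block triangular, so its $j$-step transition matrices have norm $O((j+1)\eta^j)$.
Taking $s_0$ derivatives and one H\"older difference of such a product gives $O(j^{s_0+1})$ terms.
In each term at most $s_0+1$ factors are altered, and the others form at most $s_0+2$ consecutive products.
The H\"older norm is therefore $O(\rho^j)$ for any fixed $\rho\in(\eta,1)$.
Summing the moving average expansion of $y$ proves (a).
It also proves the same decay for the covariances of $(y,\bar e)$, whose covariance operator on $\ell^2(\mathbb{Z})$ is thus bounded.

We next bound this operator from below.
Write $y=y^0+y^e$, where $y^e$ is the response to the watermark.
The residual corresponding to $y^0$ is $\varepsilon_n=z_n-C_n\delta_n$.
The sequence $\delta$ is a function of the sequence $w_n+L_nz_n$.
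Given the latter, the $z_n$ are independent with covariance $(\Sigma_{z,n}^{-1}+L_n^\T\Sigma_{w,n}^{-1}L_n)^{-1}\succeq cI$.
Hence $\Cov\varepsilon\succeq cI$.
Without the watermark, $y_n^0=\varepsilon_n+C_n\hat x_n$ and
\[
\hat x_{n+1}=\AK_n\hat x_n-L_n\varepsilon_n=(\AK_n+L_nC_n)\hat x_n-L_ny^0_n .
\]
By Assumption \ref{as:stable}, the map $\varepsilon\mapsto y^0$ and its inverse are bounded on $\ell^2(\mathbb{Z})$, so $\Cov y^0\succeq cI$.
The map $(y^0,\bar e)\mapsto(y,\bar e)$ also has a bounded inverse, so $\Cov(y,\bar e)\succeq cI$.

For (b), the joint covariance differs from its block diagonal part by $O(M\rho^m)$ in Frobenius norm.
This is negligible, and (B1) applies.

For (c), we make three changes to the nominal law.
First, we draw $y_0,\dots,y_{N-1}$ given the logged measurements only, ignoring $e$.
We have $\Cov y\preceq(1+O(\sigma^2))\Cov y^0$, and this inequality passes to Schur complements.
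The conditional mutual information between $(y_0,\dots,y_{N-1})$ and $e$, given the logged measurements, is therefore $O(N\sigma^2)$.
By Pinsker's inequality the change costs $O(\sigma\sqrt N)$.

Second, we draw $y_n$ given only the preceding $m$ values.
Let $\mathcal K$ be the covariance of $(y_{-H},\dots,y_n)$.
Following the argument of Combes and Thomas \cite{combes}, conjugate $\mathcal K$ by the block diagonal matrix with blocks $e^{tj}I$.
By (a), this changes $\mathcal K$ by $O(|t|)$ in norm.
For small fixed $|t|$ the conjugated matrix thus has a bounded inverse, which gives $\|(\mathcal K^{-1})_{nj}\|=O(e^{-c|n-j|})$ uniformly in $H$.
The conditional mean of $y_n$ is $-((\mathcal K^{-1})_{nn})^{-1}\sum_{j<n}(\mathcal K^{-1})_{nj}y_j$, and the terms with $j<n-m$ have negligible total variance.
The two prediction error covariances therefore differ negligibly, and both are at least $cI$.
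The expected divergence at each step is half the logarithm of the ratio of their determinants, so the total cost is negligible.

Third, we truncate each transition to $\|y_n\|\le m$.
The two chains can be coupled until the untruncated one leaves this ball, which has negligible probability.
The resulting law is $P_0$.
\end{proof}

\end{document}
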